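\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\hn}{hn}

\title{The least number of T-stationary points for mathematical\\
programs with orthogonality type constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
We ask how many T-stationary points the constraints of a mathematical program
with orthogonality type constraints (MPOC) force on a nondegenerate objective
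function. For compact feasible sets with smooth constraints satisfying LICQ we
give the exact answer. Every nondegenerate T-stationary point belongs to one of
the $2^k$ branches of the feasible set, and every branch determines a smooth
cobordism. We prove that given numbers of T-stationary points, sorted by branch
and T-index, are attained by some objective function if and only if they count
the handles in decompositions of these cobordisms. Hence the least number of
T-stationary points is the sum of the handle numbers of the branches. We deduce
separate Morse inequalities for each branch and a formula for the least number
of local minimizers. These numbers are not topological invariants: of two
homeomorphic contractible feasible sets, one admits an objective function with
a single T-stationary point, whereas the other forces $3^k$ of them. Finally,
we find the least numbers for the regularized continuous reformulation of the
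sparsity constraint.
\end{abstract}

\noindent
{\bf Keywords: orthogonality type constraints, T-stationarity, Morse
inequalities, handle decomposition, logarithmic barrier, sparsity constraint}

\medskip\noindent
{\bf MSC-classification: 90C26, 90C33, 57R65, 58E05}

\section{Introduction}

Our subject is the mathematical program with orthogonality type constraints
\[
\mbox{MPOC}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M,
\]
where $K=\{1,\ldots,k\}$ and
\[
M=\left\{x\in\R^n\ \left|\ \begin{array}{l}
h_i(x)=0,\ i\in I,\quad g_j(x)\ge0,\ j\in J,\\
F_{1,m}(x)\cdot F_{2,m}(x)=0,\ F_{2,m}(x)\ge0,\ m\in K
\end{array}\right.\right\}.
\]
This class was introduced by \citet{LS21}, who identified the T-stationary
points as those at which the homotopy type of the lower level sets may change.
Their deformation and cell-attachment theorems bound the number of
nondegenerate T-stationary points from below by the Betti numbers of $M$. See
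also \citet{Sh24} for a later account of this theory.

Here we fix the constraints, let $f$ vary, and ask for the true minimum. For a
closed simply connected manifold of dimension at least six, the corresponding
minimum is determined by the integral homology \citep{Sm62}. For MPOC, even the
homeomorphism type of $M$ does not determine it. The reason lies in the sign
condition ``$\varrho_1=0$ or $\varrho_2\le0$'' that defines T-stationarity:
each of its two alternatives carries a Morse theory of its own. Our results are
the following.

\begin{itemize}
\item[(1)] The feasible set is the union of branches $W_A$, $A\subset K$, and
each nondegenerate T-stationary point has a unique label $A$. The numbers of
points with label $A$, sorted by T-index, are the numbers of critical points of
a Morse function on the interior of $W_A$ with prescribed behavior at the
boundary. Conversely, any choice of such functions on all branches is realized
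by one objective function, see Theorem~\ref{thm:split}. The first part uses a
logarithmic barrier with mixed signs, whose local analysis follows
\citet{FM68}. For the converse, we have to glue functions along the
intersections of the branches without creating further T-stationary points.
This is done by an explicit formula.

\item[(2)] The least number of T-stationary points is the sum of the handle
numbers of the branches, see Theorem~\ref{thm:least}. This gives $2^k$ systems
of Morse inequalities, which together imply those for $M$ and can be
exponentially stronger. It also gives the least number of local minimizers in
every dimension. For a single manifold with boundary, Morse inequalities
involving boundary points of Neumann or Dirichlet type are known, see
\citet{CL95} and \citet{La11}. For corners see \citet{JJT00}, and for a general
sheaf-theoretic form see \citet{KS90}. What we add is that T-stationarity
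splits into such theories, and that the branches impose no restrictions on each
other.

\item[(3)] \citet{LS22} regularized the relaxation of sparsity constrained
nonlinear optimization (SCNO) due to \citet{BKS16}. For objective functions
$f(x)+c^Ty$ they found exponentially many saddle points. We show that the
number which their count gives for a generic squared distance is a lower bound
for every nondegenerate function of $(x,y)$ over a ball in $x$, although the
feasible set is contractible, see Theorem~\ref{thm:scno}.
\end{itemize}

Section~\ref{sec:branch} introduces branches and labels, and
Section~\ref{sec:split} proves the splitting theorem. Section~\ref{sec:morse}
translates it into handle decompositions and derives the least numbers.
Section~\ref{sec:scno} treats SCNO.

We write $Df$ for the row vector of partial derivatives and $Vf$ for the
derivative of $f$ along a vector field $V$. Empty products equal one. The Morse
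polynomial of a function with finitely many critical points, all of them
nondegenerate, is $\sum_q c_q\tau^q$, where $c_q$ counts the critical points of
index $q$. Simply connected spaces are understood to be connected.

\section{Branchwise stationarity}\label{sec:branch}

We first recall the notions we need from \citet{LS21}. For $x\in M$ let
$J_0(x)=\{j\in J\mid g_j(x)=0\}$, and divide $K$ into
\begin{align*}
a_{00}(x)&=\{m\mid F_{1,m}(x)=0,\ F_{2,m}(x)=0\},\\
a_{01}(x)&=\{m\mid F_{1,m}(x)=0,\ F_{2,m}(x)>0\},\\
a_{10}(x)&=\{m\mid F_{1,m}(x)\ne0,\ F_{2,m}(x)=0\}.
\end{align*}
We omit the argument $x$ when it is clear. The linear independence constraint
qualification (LICQ) holds at $x$ if the gradients of those functions among
$h_i,g_j,F_{1,m},F_{2,m}$ which vanish at $x$ are linearly independent there.
The common zero set of these functions is then a manifold $M(x)$ near $x$.

\begin{assumption}\label{ass}
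The functions $h_i,g_j,F_{1,m},F_{2,m}$ are of class $C^\infty$, the set $M$ is
nonempty and compact, and LICQ holds at all of its points.
\end{assumption}

This assumption is in force throughout. We take smooth constraints in order to
quote handle theory in its usual form. Objective functions are only required to
be of class $C^2$. We put $d=n-|I|-k$.

\begin{definition}[T-stationarity, \citealp{LS21}]
A point $x\in M$ is T-stationary for $f$ if there are multipliers with
\begin{equation}\label{eq:stat}
Df=\sum_{i\in I}\lambda_iDh_i+\sum_{j\in J_0}\mu_jDg_j
+\sum_{m\in a_{01}\cup a_{00}}\varrho_{1,m}DF_{1,m}
+\sum_{m\in a_{10}\cup a_{00}}\varrho_{2,m}DF_{2,m},\qquad \mu\ge0,
\end{equation}
at $x$, such that $\varrho_{1,m}=0$ or $\varrho_{2,m}\le0$ for each
$m\in a_{00}$. It is nondegenerate if $\mu_j>0$ for $j\in J_0$, if
$\varrho_{1,m}\ne0$ and $\varrho_{2,m}<0$ for $m\in a_{00}$, and if the Hessian
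of $f|_{M(x)}$ at $x$ is nonsingular. Its T-index is then $QI+BI$, where $QI$
is the number of negative eigenvalues of this Hessian and $BI=|a_{00}|$.
\end{definition}

The Hessian of $f|_{M(x)}$ is the usual restricted Hessian of the Lagrange
function. We call $f$ \emph{nondegenerate} if all of its T-stationary points
are nondegenerate. This holds for generic problem data, and in this case the
local minimizers are precisely the T-stationary points of T-index zero
\citep[Proposition~2, Theorem~1 and Corollary~1]{LS21}.

For $A\subset K$ we define the \emph{branch}
\[
W_A=\left\{x\in\R^n\ \left|\ \begin{array}{l}
h_i(x)=0,\ i\in I,\quad g_j(x)\ge0,\ j\in J,\\
F_{1,m}(x)=0,\ F_{2,m}(x)\ge0,\ m\in A,\quad F_{2,m}(x)=0,\ m\notin A
\end{array}\right.\right\},
\]
two parts of its boundary, and its interior:
\begin{align*}
Y_A&=\{x\in W_A\mid F_{2,m}(x)=0\mbox{ for some }m\in A\},\\
Z_A&=\{x\in W_A\mid g_j(x)=0\mbox{ for some }j\in J\},\\
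\Omega_A&=W_A\setminus(Y_A\cup Z_A).
\end{align*}
A point $x\in M$ lies in $W_A$ if and only if
$a_{01}\subset A\subset a_{01}\cup a_{00}$. By LICQ, each nonempty branch is a
compact $d$-dimensional manifold with corners.

\begin{definition}[$A$-stationarity]
A point $x\in W_A$ is $A$-stationary for $f$ if (\ref{eq:stat}) holds with
\[
\varrho_{1,m}=0\ \mbox{ for }m\in a_{00}\setminus A,\qquad
\varrho_{2,m}\le0\ \mbox{ for }m\in a_{00}\cap A.
\]
\end{definition}

This is the Karush-Kuhn-Tucker system for minimizing $f$ on $W_A$, except that
the multipliers of the inequalities $F_{2,m}\ge0$ have the opposite sign.

\begin{lemma}[Labels]\label{lem:label}
A point $x\in M$ is T-stationary if and only if it is $A$-stationary for some
$A\subset K$. A nondegenerate T-stationary point is $A$-stationary for exactly
one set, namely $A=a_{01}\cup a_{00}$.
\end{lemma}

\begin{proof}
An $A$-stationary point is T-stationary by definition. A T-stationary point is
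$A$-stationary for $A=a_{01}\cup\{m\in a_{00}\mid\varrho_{1,m}\ne0\}$. The
multipliers are unique by LICQ. In the nondegenerate case $\varrho_{1,m}\neq0$
for all $m\in a_{00}$, so $A$-stationarity forces $a_{00}\subset A$.
\end{proof}

We call this set the \emph{label} of the point. For nondegenerate $f$ we put
\[
T_A(f)=\sum_{q\ge0}
\left|\{\mbox{T-stationary points with label $A$ and T-index $q$}\}\right|\,
\tau^q .
\]
That these numbers are finite is shown in the proof of
Proposition~\ref{prop:barrier}.

It is convenient to have a uniform notation for the inequalities of a fixed
branch. Let $S$ be the disjoint union of $A$ and $J$, and set
\[
r_m=F_{2,m},\ \kappa_m=1\ \mbox{ for }m\in A,\qquad
r_j=g_j,\ \kappa_j=-1\ \mbox{ for }j\in J.
\]
Near $W_A$ the equality constraints of $W_A$ define a $d$-dimensional manifold
$X_A$. For $x\in W_A$ let $S(x)=\{\nu\in S\mid r_\nu(x)=0\}$. By LICQ the
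functions $r_\nu$, $\nu\in S(x)$, can be completed to local coordinates $(r,z)$
of $X_A$ centered at $x$. We take the domain so small that the remaining
$r_\nu$ have a positive lower bound on it, and speak of an \emph{adapted
chart}. With $\partial_\nu=\partial/\partial r_\nu$, the point $x$ is
$A$-stationary if and only if
\begin{equation}\label{eq:chart}
D_zf(x)=0,\qquad \kappa_\nu\,\partial_\nu f(x)\le0\ \mbox{ for }\nu\in S(x).
\end{equation}
Indeed, the numbers $\partial_\nu f(x)$ are the multipliers $\varrho_{2,m}$ and
$\mu_j$. If $x$ is nondegenerate with label $A$, then $M(x)$ is locally the set
$\{r=0\}$. Hence the inequalities in (\ref{eq:chart}) are strict, $D_z^2f(x)$
is nonsingular with $QI$ negative eigenvalues, and $BI=|S(x)\cap A|$.

\begin{lemma}[Transversal vector fields]\label{lem:fields}
There are $\delta>0$ and smooth vector fields $V_\nu$, $\nu\in S$, on a
neighborhood of $W_A$ in $X_A$ such that, wherever $r_{\nu'}\le\delta$,
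\begin{equation}\label{eq:dual}
V_\nu r_{\nu'}=\begin{cases}1,&\nu=\nu',\\0,&\nu\ne\nu'.\end{cases}
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] there is $C>0$ with $|V_\nu r_{\nu'}|\le C\,r_{\nu'}$ on $W_A$ for
all $\nu\ne\nu'$,
\item[(ii)] if $x$ is $A$-stationary for $f$, then $\kappa_\nu V_\nu f(x)\le0$
for all $\nu\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
Cover $W_A$ by finitely many adapted charts $U_x$. Choose $\delta>0$ such that
$r_\nu>\delta$ on $U_x$ whenever $\nu\notin S(x)$. With a subordinate partition
of unity $(\pi_x)$ on the union of these charts put
\[
V_\nu=\sum_{x:\ \nu\in S(x)}\pi_x\,\partial_\nu .
\]
If $r_{\nu'}\le\delta$ at a point, then $r_{\nu'}$ is a coordinate in each of
the charts containing this point. This gives (\ref{eq:dual}). Assertion (i)
follows, since $V_\nu r_{\nu'}$ is bounded on $W_A$ and vanishes where
$r_{\nu'}\le\delta$. At an $A$-stationary point $x$, (\ref{eq:chart}) and
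(\ref{eq:dual}) show that $V_\nu f(x)$ equals $\partial_\nu f(x)$ for
$\nu\in S(x)$ and zero otherwise. This proves (ii).
\end{proof}

\section{Splitting theorem}\label{sec:split}

On $\Omega_A$ we consider the functions
\[
\ell_A=\sum_{\nu\in S}\kappa_\nu\log r_\nu
=\sum_{m\in A}\log F_{2,m}-\sum_{j\in J}\log g_j,\qquad
\omega_A=\sum_{\nu\in S}\log r_\nu .
\]
The sets $\{\omega_A\ge-L\}$ are compact and exhaust $\Omega_A$ as
$L\to\infty$. By Lemma~\ref{lem:fields},
\begin{equation}\label{eq:log}
r_\nu V_\nu\ell_A=\kappa_\nu+O(r_\nu),\qquad
r_\nu V_\nu\omega_A=1+O(r_\nu)\qquad
\mbox{on }\Omega_A\cap\{r_\nu\le\delta\}.
\end{equation}
In particular, $\ell_A$ has no critical points outside a compact subset of
$\Omega_A$.

\begin{definition}[Admissible function]
A function $\psi\in C^2(\Omega_A,\R)$ is admissible if all of its critical
points are nondegenerate and $\psi-\ell_A$ has compact support in $\Omega_A$.
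We denote by $\PP_A$ the set of Morse polynomials of admissible functions. For
an empty branch we put $\PP_A=\{0\}$.
\end{definition}

The set $\PP_A$ refers to ordinary critical points on one smooth manifold. We
first show that it contains $T_A(f)$.

\begin{proposition}[Barrier]\label{prop:barrier}
If $f$ is nondegenerate, then $T_A(f)\in\PP_A$ for every $A\subset K$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:label}, the T-stationary points with label $A$ are exactly
the $A$-stationary points. We compare them with the critical points of
$f+t\ell_A$ on $\Omega_A$ for small $t>0$.

\emph{Step 1: critical points.} In an adapted chart at $x\in W_A$ we have
$\ell_A=\sum_{\nu\in S(x)}\kappa_\nu\log r_\nu+w$ with $w$ smooth on the whole
chart. The critical points of $f+t\ell_A$ in this chart are the solutions with
$r>0$ of
\begin{equation}\label{eq:central}
r_\nu\,\partial_\nu(f+tw)+t\kappa_\nu=0,\ \ \nu\in S(x),\qquad D_z(f+tw)=0.
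\end{equation}
At such a solution $\kappa_\nu\partial_\nu(f+tw)=-t/r_\nu<0$. Thus, if critical
points converge to $x$ along a sequence $t\to0$, then $x$ satisfies
(\ref{eq:chart}).

Conversely, let $x$ be $A$-stationary. It solves (\ref{eq:central}) for $t=0$.
The Jacobian with respect to $(r,z)$ is block triangular there, with the
nonsingular diagonal blocks $\operatorname{diag}(\partial_\nu f(x))$ and
$D_z^2f(x)$. By the implicit function theorem, (\ref{eq:central}) has exactly
one solution $x(t)$ in a fixed neighborhood of $x$ for all small $t\ge0$. Its
coordinates satisfy
\begin{equation}\label{eq:rate}
r_\nu(x(t))/t\to1/|\partial_\nu f(x)|\quad\mbox{as }t\downarrow0,\qquad
\nu\in S(x).
\end{equation}
Hence $x(t)\in\Omega_A$ for small $t>0$.

The $A$-stationary points in an adapted chart are the solutions of
(\ref{eq:central}) for $t=0$ with $r\ge0$ and
$\kappa_\nu\partial_\nu f\le0$. They therefore form a closed set, and we have
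just seen that they are isolated. As $W_A$ is compact, there are finitely many
of them. By compactness again, $x\mapsto x(t)$ is a bijection from them onto
the critical points of $f+t\ell_A$ for small $t>0$.

\emph{Step 2: indices.} The Hessian of $f+t\ell_A$ at $x(t)$ is
\[
D^2(f+tw)-\begin{pmatrix}\operatorname{diag}(t\kappa_\nu/r_\nu^2)&0\\
0&0\end{pmatrix}.
\]
Multiply its $\nu$-th row and column by $r_\nu/\sqrt t$ for each $\nu\in S(x)$.
These factors tend to zero by (\ref{eq:rate}). The resulting congruent matrix
thus converges to
\[
\begin{pmatrix}\operatorname{diag}(-\kappa_\nu)&0\\0&D_z^2f(x)\end{pmatrix}.
\]
This limit is nonsingular with $BI+QI$ negative eigenvalues. We may therefore
fix $t>0$ such that $\psi_0=\ell_A+f/t$ has the Morse polynomial $T_A(f)$.

\emph{Step 3: cut-off.} Let $\chi:\R\to[0,1]$ be smooth, zero on
$(-\infty,-2]$ and one on $[-1,\infty)$. For $L\ge1$ put
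\[
\psi=\ell_A+\chi(\omega_A/L)\,f/t .
\]
Then $\psi-\ell_A$ has compact support. By (\ref{eq:log}) there is $C>0$,
independent of $L$, with
\[
\kappa_\nu r_\nu V_\nu\psi\ge1-C\left(r_\nu+1/L\right)\qquad
\mbox{on }\Omega_A\cap\{r_\nu\le\delta\},
\]
and the same estimate holds for $\psi_0$. Let $\delta'=\min\{\delta,1/(3C)\}$.
Take $L\ge3C$ so large that $\omega_A>-L$ on the compact set where
$r_\nu\ge\delta'$ for all $\nu\in S$. Near this set $\psi=\psi_0$, and outside
of it neither function has a critical point. Hence $\psi$ is admissible with
Morse polynomial $T_A(f)$.
\end{proof}

We turn to the converse. The restrictions of $f$ to different branches cannot
be chosen freely, because $Y_A$ is contained in the branches
$W_{A\setminus\{m\}}$, $m\in A$. We deal with this by letting $f$ grow on $W_A$
at a scale that dominates all of these smaller branches.

\begin{proposition}[Gluing]\label{prop:glue}
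Let $P_A\in\PP_A$ be given for every $A\subset K$. Then there is a
nondegenerate $f\in C^2(\R^n,\R)$ with $T_A(f)=P_A$ for all $A$. Moreover,
$a_{00}=J_0=\emptyset$ at all of its T-stationary points.
\end{proposition}

\begin{proof}
Choose admissible functions $\psi_A$ with Morse polynomials $P_A$. For
$m\notin A$, LICQ shows that zero is a regular value of $F_{1,m}$ on
$\Omega_A$, so its zero set is closed and nowhere dense there. We compose
$\psi_A$ with a compactly supported diffeomorphism of $\Omega_A$ that slightly
moves its finitely many critical points, and may thus assume that
\begin{equation}\label{eq:off}
F_{1,m}\ne0\ \mbox{ at all critical points of $\psi_A$, for all }m\notin A.
\end{equation}
The compactly supported function $\psi_A-\ell_A$ on the submanifold $\Omega_A$
extends to some $\varphi_A\in C^2(\R^n,\R)$. For an empty branch take
$\varphi_A=0$. For $\Lambda\ge1$ we define
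\begin{equation}\label{eq:glue}
f_\Lambda=\frac{G_\Lambda}{\prod_{j\in J}(1+\Lambda g_j)},\qquad
G_\Lambda=\sum_{B\subset K}e^{\varphi_B}\prod_{m\in B}(\Lambda F_{2,m}).
\end{equation}
This is a positive $C^2$-function near $M$. After multiplication by a cut-off
function equal to one near $M$, it is defined on $\R^n$. We show that it has
the required properties for large $\Lambda$. Fix $A$ with $W_A\neq\emptyset$.
On $X_A$ only the summands of $G_\Lambda$ with $B\subset A$ remain, and on
$W_A$ they are nonnegative. Below, $c$ and $C$ denote positive constants
independent of $\Lambda$.

\emph{Step 1: near the boundary of $W_A$.} We claim that
\begin{equation}\label{eq:push}
\kappa_\nu V_\nu\log f_\Lambda\ge\frac{c}{r_\nu+1/\Lambda}-C\qquad
\mbox{on }W_A\cap\{r_\nu\le\delta\},\quad\nu\in S.
\end{equation}
Apply the product rule to (\ref{eq:glue}). The derivatives $V_\nu\varphi_B$ are
bounded, and Lemma~\ref{lem:fields}(i) applies to $r_{\nu'}$ for $\nu'\ne\nu$.
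So the derivative along $V_\nu$ of each factor $e^{\varphi_B}$,
$\Lambda r_{\nu'}$ or $1+\Lambda r_{\nu'}$ with $\nu'\ne\nu$ is at most $C$
times this factor in absolute value. Together, these derivatives contribute a
uniformly bounded term to $V_\nu\log f_\Lambda$.

It remains to differentiate the factors containing $r_\nu$, where we use
$V_\nu r_\nu=1$. For $\nu\in J$ the contribution is
$-\Lambda/(1+\Lambda r_\nu)$, which proves (\ref{eq:push}) in this case. For
$\nu\in A$ put $\Pi=\prod_{m\in A\setminus\{\nu\}}(1+\Lambda r_m)$. Since the
functions $e^{\varphi_B}$ lie between two positive constants on $W_A$, the
contribution is
\[
\frac{\Lambda}{G_\Lambda}\sum_{\nu\in B\subset A}e^{\varphi_B}
\prod_{m\in B\setminus\{\nu\}}(\Lambda r_m)
\ \ge\ c\,\frac{\Lambda\,\Pi}{(1+\Lambda r_\nu)\,\Pi}
=\frac{c}{r_\nu+1/\Lambda}.
\]
This proves (\ref{eq:push}).

Choose $0<\delta'<\min\{\delta,c/(2C)\}$ so small that the compact set
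\[
\Omega'_A=\{x\in W_A\mid r_\nu(x)\ge\delta'\mbox{ for all }\nu\in S\}
\]
contains all critical points of $\psi_A$ in its interior. For
$\Lambda\ge1/\delta'$, (\ref{eq:push}) and Lemma~\ref{lem:fields}(ii) show that
every $A$-stationary point of $f_\Lambda$ lies in $\Omega'_A$.

\emph{Step 2: away from the boundary.} In $\Omega'_A$ the $A$-stationary points
are the critical points of $f_\Lambda|_{\Omega_A}$. The summand $B=A$ is the
only one of highest degree in $\Lambda$. Therefore, as $\Lambda\to\infty$,
\[
\log f_\Lambda-(|A|-|J|)\log\Lambda\ \longrightarrow\ \varphi_A+\ell_A=\psi_A
\]
uniformly on $\Omega'_A$, together with first and second derivatives. For large
$\Lambda$ there is thus exactly one $A$-stationary point near each critical
point of $\psi_A$, and there are no others. It is a nondegenerate critical
point of $f_\Lambda|_{\Omega_A}$ with the same index. By (\ref{eq:off}) it
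satisfies $a_{01}=A$, $a_{10}=K\setminus A$ and $a_{00}=J_0=\emptyset$. Hence
it is a nondegenerate T-stationary point with label $A$, and its T-index is
that index.

Take $\Lambda$ large enough for all $A$ simultaneously. By
Lemma~\ref{lem:label} we have then listed all T-stationary points of
$f_\Lambda$.
\end{proof}

Propositions~\ref{prop:barrier} and~\ref{prop:glue} together give the main
structural result.

\begin{theorem}[Splitting]\label{thm:split}
Under Assumption~\ref{ass},
\[
\left\{\left.\big(T_A(f)\big)_{A\subset K}\ \right|\
f\in C^2(\R^n,\R)\mbox{ nondegenerate}\right\}=\prod_{A\subset K}\PP_A .
\]
Every element of this Cartesian product is attained by an objective function
whose T-stationary points all have biactive index zero.
\end{theorem}

Thus the constraints never force saddle points with positive biactive index,
and removing them costs no additional T-stationary points. By contrast, points
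with one label cannot be traded for points with another.

\section{Morse theory}\label{sec:morse}

We now describe $\PP_A$ in classical terms. By a \emph{cobordism} we mean a
compact smooth $d$-manifold $N$ with corners whose boundary consists of two
disjoint ends $\partial_-N$, $\partial_+N$ and a lateral part. The lateral part
is the product of a closed manifold with an interval and joins the boundaries
of the two ends. Each of the three parts may be empty. A handle decomposition
builds $N$ from a collar $\partial_-N\times[0,1]$ by successively attaching
$q$-handles $D^q\times D^{d-q}$ to the interior of the upper end. Its
\emph{handle polynomial} is $\sum_qc_q\tau^q$, where $c_q$ counts the
$q$-handles. The \emph{handle number} $\hn(N)$ is the least possible total
number of handles.

We use the following classical facts, see \citet{Mi65} and
\citet[Chapter~5]{Wa16}. The handle moves involved take place away from the
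lateral boundary.
\begin{itemize}
\item[H1:] Let $\ell:N\to[-R,R]$ be smooth without critical points on
$\partial N$, with $\ell^{-1}(\pm R)=\partial_\pm N$, and equal to the
projection to the interval on the lateral part. Then the handle polynomials of
$N$ are the Morse polynomials of the smooth Morse functions $N\to[-R,R]$ that
coincide with $\ell$ near $\partial N$.
\item[H2:] For any coefficient field, every handle polynomial has the form
$\sum_q\dim H_q(N,\partial_-N)\tau^q+(1+\tau)Q$, where the polynomial $Q$ has
nonnegative integer coefficients.
\item[H3:] A connected $N$ has a decomposition with both of the following
properties. There is one $0$-handle if $\partial_-N=\emptyset$ and none
otherwise. There is one $d$-handle if $\partial_+N=\emptyset$ and none
otherwise.
\item[H4:] Let $b_q$ be the rank of $H_q(N,\partial_-N;\Z)$, and let $\theta_q$
be the least number of generators of its torsion subgroup. Every decomposition
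satisfies $c_q\ge b_q+\theta_q+\theta_{q-1}$ \citep{Pi58}. If $d\ge6$, if $N$
is simply connected, and if each end is empty or simply connected, then some
decomposition attains equality for all $q$ \citep{Sm62}.
\end{itemize}

\begin{lemma}[Cobordism of a branch]\label{lem:cob}
For all sufficiently large $R$ and $L-R$, the set
\[
N_A=\{x\in\Omega_A\mid -R\le\ell_A(x)\le R,\ \omega_A(x)\ge-L\}
\]
is a cobordism with the ends $\partial_\pm N_A=N_A\cap\{\ell_A=\pm R\}$, whose
diffeomorphism type does not depend on $R$ and $L$. The function $\ell_A$ is as
in H1 and has no critical points outside the interior of $N_A$. The inclusion
$N_A\subset W_A$ is a homotopy equivalence, and for every connected component
$\Gamma$ of $W_A$ there are homotopy equivalences
\[
\Gamma\cap\partial_-N_A\simeq\Gamma\cap Y_A,\qquad
\Gamma\cap\partial_+N_A\simeq\Gamma\cap Z_A .
\]
With any coefficients,
$H_*(\Gamma\cap N_A,\Gamma\cap\partial_-N_A)\cong H_*(\Gamma,\Gamma\cap Y_A)$.
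\end{lemma}

\begin{proof}
We drop the subscript $A$ and put
\[
u=\prod_{m\in A}r_m,\quad v=\prod_{j\in J}r_j,\quad
V^-=\sum_{m\in A}V_m,\quad V^+=\sum_{j\in J}V_j .
\]
Then $\ell=\log u-\log v$ and $\omega=\log u+\log v$. By (\ref{eq:dual}), the
functions $V^-\log v$ and $V^+\log u$ are bounded on $\Omega$. Also by
(\ref{eq:dual}), $V^-\log u\to\infty$ uniformly as $u\to0$, and
$V^+\log v\to\infty$ uniformly as $v\to0$. Hence there is $\eta\in(0,1)$ such
that the following holds on $\Omega$:
\begin{itemize}
\item[(a)] if $u\le\eta$, then $V^-\ell\ge1$ and $\min_{m\in A}r_m<\delta$,
\item[(b)] if $v\le\eta$, then $V^+\ell\le-1$ and $\min_{j\in J}r_j<\delta$,
\item[(c)] if $u\le\eta$ and $v\le\eta$, then the differentials of $\ell$ and
$\omega$ are linearly independent.
\end{itemize}
Let $R>0$ satisfy $e^{-R}\max\{u,v\}<\eta$ on $W$, and let $L-R>-2\log\eta$.
Then $\ell\le-R$ implies $u<\eta$, and $\ell\ge R$ implies $v<\eta$. If
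$|\ell|\le R$ and $\omega\le-L$, then both $u<\eta$ and $v<\eta$.

By (a)--(c), the three inequalities defining the compact set $N$ have linearly
independent differentials wherever they are active, and $\ell$ has no critical
points outside the interior of $N$. Moreover,
\begin{equation}\label{eq:bundle}
(\ell,\omega):\ \{|\ell|\le R,\ \omega\le-L\}\to[-R,R]\times(-\infty,-L]
\end{equation}
is a proper submersion. By Ehresmann's theorem it is a trivial bundle, possibly
with empty fiber. In particular, the lateral part $N\cap\{\omega=-L\}$ is a
product with projection $\ell$. The permitted pairs $(R,L)$ form a convex set.
Over it the sets $N$ form a proper family of manifolds with corners, whose
projection to $(R,L)$ is submersive on every face. So they are all
diffeomorphic, with their three boundary parts.

For the remaining assertions let $E=\{\ell\le-R\}\cup(Y\setminus Z)$, and
consider the five inclusions of pairs
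\begin{align*}
(N,\partial_-N)&\subset(\{|\ell|\le R\},\{\ell=-R\})
\subset(\{\ell\ge-R\},\{\ell=-R\})\\
&\subset(W\setminus Z,E)\supset(W\setminus Z,Y\setminus Z)\subset(W,Y).
\end{align*}
We check that each is a homotopy equivalence on both members. By
(\ref{eq:dual}), the forward flows of $V^\pm$ exist on $W$ for all times and
preserve $\Omega$ and $W\setminus Z$. The flow of $V^-$ leaves $Y$ immediately.
The flow of $V^+$ preserves $Y$ and leaves $Z$ immediately.

For the first inclusion, increase $\omega$ to $-L$ with $\ell$ fixed, using a
trivialization of (\ref{eq:bundle}). For the second, let the points with
$\ell\ge R$ follow $V^+$ until $\ell=R$. For the third, let the points of $E$
follow $V^-$ until $\ell=-R$. In both cases the arrival times are finite and
continuous, by (b) and (a), respectively. For the fourth, let $x\in E$ follow
$-V^-$ for the time $\min_{m\in A}r_m(x)$. By (a) and (\ref{eq:dual}), the
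trajectory stays in $E$ and ends in $Y\setminus Z$. (For $A=\emptyset$ the set
$E$ is empty.) For the fifth, the time-one map of $V^+$ is a homotopy inverse.

All these homotopies stay within the components of $W$. This proves the claims
on $N$ and $\partial_-N$, and the claim on homology follows by the five lemma.
Interchanging the roles of $A$ and $J$ gives the claim on $\partial_+N$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}[Least number of T-stationary points]\label{thm:least}
Let Assumption~\ref{ass} hold, and let polynomials $P_A$, $A\subset K$, be
given. There is a nondegenerate $f$ with $T_A(f)=P_A$ for all $A$ if and only
if each $P_A$ is a handle polynomial of $N_A$. In particular, the least number
of T-stationary points of a nondegenerate objective function is
\[
\sum_{A\subset K}\hn(N_A).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:split} it suffices to show that $\PP_A$ is the set of
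handle polynomials of $N_A$. Let $\psi$ be admissible. We may assume that it is
smooth, since a $C^2$-small change supported in a fixed compact set preserves
the Morse polynomial. Choose $R$ and $L$ in Lemma~\ref{lem:cob} so large that
the support of $\psi-\ell_A$ lies in the interior of $N_A$ and $|\psi|<R$ on
this support. Then all critical points of $\psi$ lie in $N_A$, and H1 applies
to $\psi|_{N_A}$. Conversely, a Morse function on $N_A$ as in H1 extends by
$\ell_A$ to an admissible function with the same critical points.
\end{proof}

Let us make this result explicit. We fix a coefficient field and write
\[
B_A(\tau)=\sum_{q\ge0}\dim H_q(W_A,Y_A)\,\tau^q .
\]

\begin{corollary}[Branchwise Morse relations]\label{cor:morse}
For every nondegenerate $f$ and every $A\subset K$ there is a polynomial $Q_A$
with nonnegative integer coefficients such that
\[
T_A(f)=B_A+(1+\tau)\,Q_A .
\]
\end{corollary}

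\begin{proof}
Combine Theorem~\ref{thm:least}, H2 and Lemma~\ref{lem:cob}.
\end{proof}

\begin{corollary}[Explicit least numbers]\label{cor:explicit}
Among all nondegenerate objective functions the following holds.
\begin{itemize}
\item[(i)] The least number of local minimizers equals the number of pairs
$(A,\Gamma)$, where $\Gamma$ is a connected component of $W_A$ that does not
meet $Y_A$.
\item[(ii)] If $d\le2$, the least number of T-stationary points is
$\sum_AB_A(1)$, with coefficients in $\Z_2$.
\item[(iii)] Let $d\ge6$. Suppose that every component $\Gamma$ of every $W_A$
is simply connected, and that each of $\Gamma\cap Y_A$ and $\Gamma\cap Z_A$ is
empty or simply connected. Then the least number of T-stationary points is
\[
\sum_{(A,\Gamma)}\ \sum_{q\ge0}\big(b_q(A,\Gamma)+2\,\theta_q(A,\Gamma)\big),
\]
where $b_q(A,\Gamma)$ is the rank of $H_q(\Gamma,\Gamma\cap Y_A;\Z)$ and
$\theta_q(A,\Gamma)$ is the least number of generators of its torsion subgroup.
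\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:least} we may choose a handle decomposition independently
on each component $N=\Gamma\cap N_A$. Lemma~\ref{lem:cob} translates the
hypotheses and the homology groups to $N$. Local minimizers correspond to
$0$-handles, so (i) follows from H2 and H3. For (ii), the decomposition in H3
has $c_q=\dim H_q(N,\partial_-N;\Z_2)$ for $q=0$ and, by Poincar\'e--Lefschetz
duality, for $q=d$. If $d=2$, equality for $q=1$ follows from H2 at $\tau=-1$.
Assertion (iii) follows from H4.
\end{proof}

\begin{remark}[Relation to the Morse inequalities for $M$]
Let $M_p$ be the union of the branches with $|A|\le p$. It arises from
$M_{p-1}$ by attaching each $W_A$ with $|A|=p$ along $Y_A$. Hence
$H_*(M_p,M_{p-1})\cong\bigoplus_{|A|=p}H_*(W_A,Y_A)$. The long exact sequences
of these pairs give
\[
\sum_{A\subset K}B_A=\sum_{q\ge0}\dim H_q(M)\,\tau^q+(1+\tau)\,Q_0
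\]
for a polynomial $Q_0$ with nonnegative coefficients that depends only on the
constraints. So Corollary~\ref{cor:morse} implies the Morse relations that
follow from \citet{LS21}, and it raises their bound on the total number of
T-stationary points by $2Q_0(1)$.
\end{remark}

\begin{remark}[Lower level sets]
Corollary~\ref{cor:morse} has a version for noncompact $M$. Let LICQ hold on
$M$, and let $f$ be smooth and nondegenerate with compact lower level sets on
$M$. By Sard's theorem, LICQ persists for almost every $b$ when the constraint
$b-f\ge0$ is added. No T-stationary point of the new problem lies on the level
$b$, since the multiplier of the new constraint would be $-1$. Hence the
T-stationary points with label $A$ below this level satisfy the Morse relations
for the pair $(W_A\cap\{f\le b\},\,Y_A\cap\{f\le b\})$.
\end{remark}

For nonlinear programming, i.\,e.\ for $k=0$,
Corollary~\ref{cor:explicit}(i) says that a connected feasible set admits a
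nondegenerate objective function with a single local minimizer. The next
example shows how strongly this can fail for MPOC.

\begin{example}[Homeomorphic feasible sets]\label{ex:H}
In the disc $4-x_1^2-x_2^2\ge0$ consider the feasible sets
\[
M':\ (x_1^2-1)\cdot x_2=0,\ \ x_2\ge0,\qquad\quad
M'':\ x_1\cdot(1-x_2^2)=0,\ \ 1-x_2^2\ge0 .
\]
Both satisfy LICQ, and both are homeomorphic to the letter H.

On $M'$ take $f=x_1+x_2$. It has no critical point inside any of the five
edges. At $(\pm1,0)$ we have $\varrho_1=\pm\frac12$ and $\varrho_2=1$. At
$(2,0)$ and $(\pm1,\sqrt3)$ the multiplier of the disc constraint is negative.
Hence the nondegenerate minimizer $(-2,0)$ is the only T-stationary point.
Summing copies of $f$, we obtain a nondegenerate objective function with a
single T-stationary point on the $k$-fold product $(M')^k$.

For $M''$ the branch $W_\emptyset$ consists of two segments, and $W_{\{1\}}$ is
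a segment with both endpoints in $Y_{\{1\}}$. For $(M'')^k$ the K\"unneth
formula gives
\[
B_A=2^{k-|A|}\tau^{|A|},\qquad \sum_{A\subset K}B_A=(2+\tau)^k .
\]
So every nondegenerate objective function on $(M'')^k$ has at least $3^k$
T-stationary points, among them at least $2^k$ local minimizers. Yet $(M')^k$
and $(M'')^k$ are homeomorphic and contractible.

Nondegeneracy cannot be dropped. On $M''$ the function $x_1^2+x_2$ has only one
local minimizer. Its degenerate T-stationary point $(0,1)$ is both
$\emptyset$-stationary and $\{1\}$-stationary.
\end{example}

\section{Application to SCNO}\label{sec:scno}

In SCNO one minimizes over the vectors $x\in\R^n$ with at most $s$ nonzero
entries, where $0\le s\le n-1$. All T-stationary points of its relaxation from
\citet{BKS16} are degenerate \citep[Theorem~5]{LS21}. For this reason
\citet{LS22} relax the upper bounds on the auxiliary variables $y$ by some
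$0<\varepsilon\le1/(n-s)$ and add a term $c^Ty$ to the objective function, with
positive and pairwise different $c_i$. We ask whether another objective
function could have fewer T-stationary points. Restricting $x$ to a ball of
arbitrary radius $R>0$, we obtain the compact feasible set
\[
M^\varepsilon=\left\{(x,y)\in\R^{2n}\ \left|\ \|x\|_2^2\le R^2,\ \
\sum_{i=1}^ny_i\ge n-s,\ \ x_iy_i=0,\ \ 0\le y_i\le1+\varepsilon,\ \
i=1,\ldots,n\right.\right\}.
\]
Here $k=n$, $F_{1,i}=x_i$ and $F_{2,i}=y_i$. Scaling $x$ to zero retracts
$M^\varepsilon$ onto a convex set. So its homology accounts for just one
T-stationary point.

\begin{theorem}[Least numbers for the regularized reformulation]\label{thm:scno}
Every nondegenerate $f\in C^2(\R^{2n},\R)$ has at least
\[
\binom np\binom{n-p-1}{s-p}
\]
T-stationary points of T-index $s-p$ on $M^\varepsilon$, for each
$p=0,\ldots,s$. In particular, it has at least $\binom ns$ local minimizers.
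There is a nondegenerate $f$ that attains all these bounds and has no further
T-stationary points.
\end{theorem}

\begin{proof}
The choice of $\varepsilon$ gives
\begin{equation}\label{eq:eps}
(n-s-1)(1+\varepsilon)<n-s<(n-s)(1+\varepsilon).
\end{equation}
We check LICQ as in \citet[Theorem~1]{LS22}. The vector $x$, if nonzero, is
orthogonal to the coordinate vectors belonging to its zero entries. So a linear
dependence can only occur among the gradients with respect to $y$. It would
require $\sum_iy_i=n-s$ with all $y_i\in\{0,1+\varepsilon\}$, which
(\ref{eq:eps}) excludes. Thus Assumption~\ref{ass} holds.

The branches are the convex sets $W_A=U_A\times\Delta_A$, where
\begin{align*}
U_A&=\{x\mid\|x\|_2\le R,\ x_i=0\mbox{ for }i\in A\},\\
\Delta_A&=\Big\{y\in[0,1+\varepsilon]^n\ \Big|\ \sum_{i=1}^ny_i\ge n-s,\
y_i=0\mbox{ for }i\notin A\Big\}.
\end{align*}
By (\ref{eq:eps}), $\Delta_A$ is nonempty if and only if $|A|\ge n-s$. Let
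$|A|=n-p$ with $0\le p\le s$. The set $Y_A$ is the union of the compact convex
sets $U_A\times\Delta_{A\setminus\{i\}}$, $i\in A$. Their intersection over a
nonempty set $B\subset A$ of indices is $U_A\times\Delta_{A\setminus B}$, and
this is nonempty if and only if $|B|\le s-p$.

For $p=s$ we get $Y_A=\emptyset$. For $p<s$ we use the nerve theorem, by which
a finite union of compact convex sets is homotopy-equivalent to the simplicial
complex of its intersecting subfamilies, see \citet{Bj95}. Here this complex is
the $(s-p-1)$-skeleton of a simplex with $n-p$ vertices. Its reduced homology
is concentrated in degree $s-p-1$ and has rank $\binom{n-p-1}{s-p}$. Since
$W_A$ is contractible, in both cases
\[
B_A=\binom{n-p-1}{s-p}\tau^{s-p}.
\]
There are $\binom np$ sets $A$ of this size, so Corollary~\ref{cor:morse} gives
the lower bounds.

For sharpness take $f(x,y)=\frac12\|x-\bar x\|_2^2+c^Ty$ with $c$ as above,
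where $\|\bar x\|_2<R$ and all $\bar x_i\ne0$. We use Theorems~2 and~3 of
\citet{LS22}. They state that the $x$-part of each T-stationary point is
M-stationary for the underlying sparsity constrained problem. They also state
that a nondegenerate M-stationary point with $p$ nonzero entries yields exactly
$\binom{n-p-1}{n-s-1}=\binom{n-p-1}{s-p}$ T-stationary points, all of them
nondegenerate with T-index equal to its M-index.

In our case an M-stationary point satisfies $x_i=\bar x_i/(1+2\mu)$ on its
support, where $\mu\ge0$ is the multiplier of the ball constraint. Hence this
constraint is inactive and $\mu=0$. So there is exactly one M-stationary point
for each support of size $p\le s$. It is nondegenerate with M-index $s-p$,
because the Hessian is positive definite and the multipliers $-\bar x_i$ of the
zero entries do not vanish. This gives exactly the stated numbers.
\end{proof}

The ball constraint is inessential whenever $D_xf(x,y)\,x>0$ at all feasible
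points with $\|x\|_2=R$. At a T-stationary point on this sphere, multiplying
(\ref{eq:stat}) by the vector $(x,0)$ would give $D_xf(x,y)\,x\le0$. So all
points counted in Theorem~\ref{thm:scno} are then T-stationary for the problem
without the ball as well. Hence no nondegenerate modification of the objective
function with this growth property, however it couples $x$ and $y$, can go
below the numbers of Theorem~\ref{thm:scno}. To reduce them one has to change
the constraints.

\end{document}
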